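\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\dalg}{\delta_{\rm alg}}
\newcommand{\dlin}{\delta_{\rm lin}}
\newcommand{\ds}{\delta_{\rm s}}
\newcommand{\hR}{\widehat R_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\ex}{\mathsf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Gradient descent attains the algorithmic threshold\\ of the negative perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
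\maketitle

\begin{abstract}
Given $n$ Gaussian points in $d$ dimensions with random labels, the negative perceptron problem
asks for a unit vector that has margin at least $\kappa<0$ on every point. Montanari, Zhong and Zhou
proved that a linear program solves this non-convex problem when $n/d<1/\Phi(\kappa)$, and that,
for large $|\kappa|$, solutions exist up to a ratio that is $\log|\kappa|$ times larger. They asked
where gradient descent stands between the two thresholds.

We prove that, with the right loss, gradient descent is as powerful as the whole class of Lipschitz
algorithms, which contains approximate message passing. For every $\kappa<0$ and every ratio below
the threshold $\dalg(\kappa)$ of this class, we construct a smooth loss that is convex in the margin
and otherwise depends only on the norm of the weights. Gradient descent on the resulting empirical
risk, started at the origin and perturbed by arbitrarily small noise, finds an approximate solution
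in a bounded number of steps. Another $O(\log n)$ gradient steps, on the squared hinge loss, make the
solution exact. We also show that $\dalg(\kappa)$ exceeds the linear programming threshold for every
$\kappa<0$, and that it is at most $(16+o(1))/\Phi(\kappa)$ as $\kappa\to-\infty$.

The proof does not exclude spurious local minima. It shows that the bound which stops Lipschitz
algorithms from finding very good points also stops them from finding the traps.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation: Training by gradient descent}

Large non-convex models are trained by a simple recipe: choose a loss, average it over the samples,
and follow a noisy gradient. The recipe works when there are enough parameters per sample.
In the random models where the limits of efficient algorithms are understood, these limits are
usually reached by very different methods, which keep a long memory of past iterates or compute
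spectral data of the Hessian. One would like to know whether the simple recipe loses anything.

Montanari, Zhong and Zhou \cite{MZZ} proposed the negative perceptron as a test case. The data are
independent pairs with $x_i\sim\mathsf N(0,I_d)$ and $y_i$ uniform on $\{\pm1\}$, independent of $x_i$.
For $\kappa<0$, a \emph{$\kappa$-margin solution} is a vector $\theta$ with
\[
\|\theta\|=1,\qquad y_i\ip{x_i}{\theta}\ge\kappa\quad\text{for all } i\le n .
\]
Let $n,d\to\infty$ with $n/d\to\delta$, and let $\Phi$ be the Gaussian distribution function.
They located the threshold for the existence of solutions as $\kappa\to-\infty$, and the threshold
of a linear programming algorithm for every $\kappa<0$:
\begin{equation}\label{eq:known}
\ds(\kappa)=(1+o(1))\frac{\log|\kappa|}{\Phi(\kappa)},\qquad \dlin(\kappa)=\frac1{\Phi(\kappa)} .
\end{equation}
They also ran gradient descent on the logistic loss of $y_i\ip{x_i}{\theta}-\kappa\|\theta\|$, which is
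a function of the margin and of the norm. In their experiments it beat the linear program, and they
could not rule out that it works up to $\ds$. Two questions arise.
\begin{itemize}
\item[{\sf Q1.}] How far can gradient descent go on a loss that depends on the margin and the norm?
\item[{\sf Q2.}] Where does this limit lie between $\dlin$ and $\ds$?
\end{itemize}
We answer the first question exactly, for every $\kappa<0$, when the loss can be chosen and the number of steps
needed for a given accuracy is bounded. We answer the second up to a constant factor.

\subsection{An additional motivation: Descent in glassy landscapes}

The negative perceptron is also a mean field model of jamming \cite{FP}. Gradient dynamics in such
models obey closed equations on bounded time intervals \cite{ABUZ,CCM}, but the long-time behavior of
these equations is hard to determine. Pure spherical spin glasses are an exception. There the energy
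of a point determines the bulk spectrum of the Hessian, and low temperature Langevin dynamics
reaches the algorithmic threshold \cite{Sel}. Already in mixed spherical models, the energy
reached by descent is predicted to depend on the history of the system \cite{FFR}.

In the perceptron the Hessian depends on the entire distribution of the margins, of which the energy
controls one statistic. Our result gives a case in which the outcome of the dynamics can still be
determined, and is optimal.

\section{Main results}

\subsection{Algorithm and threshold}

We call $\ell\in C^\infty(\R\times[0,\infty))$ a \emph{regular loss} if $\ell(h,q)$ is convex and
decreasing in $h$, does not depend on $q$ for $q\ge2$, and $\partial_h\ell$ is bounded together with all
its derivatives. We consider the empirical risk and the iteration
\begin{gather}
\hR(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_i\ip{x_i}{\theta},\|\theta\|^2\big),\label{eq:risk}\\
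\theta^0=0,\qquad \theta^{t+1}=\theta^t-\eta\nabla\hR(\theta^t)+\frac{\sigma}{\sqrt d}\,\xi^t,
\label{eq:GD}
\end{gather}
with independent $\xi^t\sim\mathsf N(0,I_d)$. The output is $\hat\theta=\theta^t/\|\theta^t\|$, taken at
the first $t$ with $\|\theta^t\|\ge1$.

Let $X$ be the matrix with rows $y_ix_i$. Its entries are independent standard Gaussians.

\begin{defn}
A \emph{Lipschitz algorithm} is a sequence of maps $\theta=\theta_n(X,\xi)\in\R^d$, where $\xi$ is an
independent standard Gaussian vector, such that for some $L$ independent of $n$ the map $\theta_n$
is bounded by $L$ and is $L/\sqrt n$-Lipschitz in the Euclidean norm of $(X,\xi)$.
\end{defn}

Up to an event of vanishing probability, this class contains any fixed iterate of \eqref{eq:GD} and
of approximate message passing (AMP).

\begin{defn}
Let $W$ be a standard Brownian motion with natural filtration $(\cF_t)$. Let $\mathcal D_\delta$ be the set
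of $\cF_1$-measurable random variables $D$ such that
\begin{equation}\label{eq:budget}
\E D^2\le\frac1\delta,\qquad \E\Var(D\mid\cF_t)\le\frac{1-t}{\delta}\quad\text{for all }t\in[0,1].
\end{equation}
Define
\[
\dalg(\kappa)=\sup\{\delta:\ W_1+D\ge\kappa\text{ a.s. for some }D\in\mathcal D_\delta\},\qquad
\ALG_\delta(f)=\inf_{D\in\mathcal D_\delta}\E f(W_1+D).
\]
\end{defn}

\subsection{Summary of results}

\noindent{\sf Q1.} \emph{The power of gradient descent.}

\begin{thm}\label{thm:main}
Let $\kappa<0$.
\begin{enumerate}
\item[(a)] If $\delta<\dalg(\kappa)$, there are a regular loss $\ell$ and $\kappa'\in(\kappa,0)$ with
the following property. For every small enough $\eta>0$, and then every small enough $\sigma>0$,
there is a constant $T$ such that, with high probability:
\begin{itemize}
\item the iteration \eqref{eq:GD} stops within $T$ steps;
\item starting from $\hat\theta$, running $\lceil T\log n\rceil$ noiseless gradient steps of size $\eta$ on
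$n^{-1}\sum_i(\kappa'-y_i\ip{x_i}{\theta})_+^2$ and normalizing gives a $\kappa$-margin solution.
\end{itemize}
\item[(b)] If $\delta>\dalg(\kappa)$, there is $c>0$ such that every Lipschitz algorithm with
$\|\theta\|\to1$ in probability is, with high probability, at distance at least $c$ from every
$\kappa$-margin solution.
\end{enumerate}
\end{thm}

This follows from a statement about minimizing a convex loss over the sphere. It holds at every
$\delta$, and so also covers the jamming energy $(\kappa-h)_+^2$ above the threshold.

\begin{thm}\label{thm:energy}
Let $\delta>0$, and let $f$ be convex, nonincreasing and of at most quadratic growth.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a regular loss $\ell$ with the following property. For every
small enough $\eta>0$, and then every small enough $\sigma>0$, there is $T$ such that with high
probability \eqref{eq:GD} stops within $T$ steps and
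\[
\frac1n\sum_{i=1}^n f\big(y_i\ip{x_i}{\hat\theta}\big)\le\ALG_\delta(f)+\varepsilon .
\]
\item[(b)] Every Lipschitz algorithm with $\|\theta\|\to1$ in probability has
$n^{-1}\sum_if(y_i\ip{x_i}{\theta})\ge\ALG_\delta(f)-o_{\mathbb P}(1)$.
\end{enumerate}
\end{thm}

\noindent{\sf Q2.} \emph{The location of the threshold.}

\begin{thm}\label{thm:location}
We have $\dalg(\kappa)>\dlin(\kappa)$ for every $\kappa<0$. As $\kappa\to-\infty$,
\[
\frac{e/2-o(1)}{\Phi(\kappa)}\le\dalg(\kappa)\le\frac{16+o(1)}{\Phi(\kappa)} .
\]
\end{thm}

We add three comments.
\begin{description}
\item[What is new.] The main contribution is part (a) of Theorems \ref{thm:main} and \ref{thm:energy}.
Part (b) is essentially due to Huang, Sellke and Sun \cite{HSS}. We give a short independent proof,
because part (a) uses its intermediate steps.
\item[The loss.] The function $\ell$ is the same for all samples and all iterations. It does not
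depend on $n$, $d$ or the data, and the iteration has no memory. However, $\ell$ is tailored to
$(\kappa,\delta)$. We do not determine the threshold of the logistic loss used in \cite{MZZ}.
\item[The logarithmic gap.] By \eqref{eq:known} and Theorem \ref{thm:location}, gradient descent can beat
linear programming at every negative margin. Yet $\ds/\dalg$ is of order $\log|\kappa|$, so the gap
found in \cite{MZZ} persists for all Lipschitz algorithms. We make no claim about arbitrary
polynomial-time algorithms.
\end{description}

\section{Further related work}

El Alaoui and Sellke \cite{ES} gave an incremental AMP algorithm for the negative perceptron, under a
no overlap gap condition. Montanari and Zhou \cite{MZ24} described the margin distributions that a two-stage
AMP algorithm can produce, and later treated models with a signal \cite{MZ26}. Huang, Sellke and Sun
\cite{HSS}, building on \cite{HS25}, characterized the margin distributions of all Lipschitz algorithms
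by a stochastic control problem, and attained them by another AMP algorithm. Their activation
need not be convex. They announce consequences for satisfiability problems, including asymptotics
for symmetric perceptrons, in a companion paper. The form \eqref{eq:budget} of the constraints is the
spherical analogue of the remaining-variance inequalities of Zhang and Sun \cite{ZS} for the binary
perceptron. The convexity argument in Appendix \ref{sec:switch} is adapted from their proof that an
optimal control switches regime only once.

None of these algorithms is gradient descent on a risk. To our knowledge, gradient descent was not
previously known to reach even $\dlin$. Guarantees for non-convex risks in the proportional regime
usually come from showing that the landscape is trivial; see \cite{MS} for a recent example.

The idea of moving from the origin to the sphere along directions of extreme curvature is due to
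Subag \cite{Sub}. Jekel, Sandhu and Shi \cite{JSS} combined it with a norm-dependent potential built
from the Parisi equation, for the Sherrington--Kirkpatrick model. Our loss is a potential of this kind.
Their algorithm prescribes the covariance of each step, which lets them compute the law of the
iterates. Gradient descent chooses its own steps, and this is the difficulty addressed here.
That stable algorithms cannot find strongly stable local optima of spin glasses was shown in
\cite{HS25b}. We use a phenomenon of this type to prove that an algorithm succeeds.

Among our tools, the second order Stein formula is developed in \cite{BZ}, the iteration in Lemma
\ref{lem:inner} is of the type introduced by Bolthausen \cite{Bol}, and the escape from saddles
follows the ``improve or localize'' scheme of \cite{JNGKJ}. A rounding step similar to ours appears in
\cite{ES}.

\subsection{Notations}

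From now on we absorb the labels and write $x_i$ for the $i$-th row of $X$. We set
$\beta=\delta^{-1/2}$ and $h_i=\ip{x_i}{\theta}$. We write $h=h_I$, where $I$ is uniform on
$\{1,\dots,n\}$ and independent of everything else. For scalar random variables, $\|\cdot\|$ and
$\ip{\cdot}{\cdot}$ are the $L^2$ norm and inner product, and $\mathsf W_2$ is the Wasserstein distance.
The event $\Omega=\{\|X\|_{\rm op}\le(2+\beta)\sqrt n\}$ has probability tending to one.

\section{Proof ideas}

\noindent\textbf{What Lipschitz algorithms can do.}
The margin of a random sample splits as $h\approx G+D$. Here $G$ is the margin that the sample would have
if it were averaged out of the training set, and $D$ is the divergence of $\theta$ with respect to that
sample. The first term is Gaussian. A Wiener chaos expansion shows that the second obeys
\eqref{eq:budget}, with the time horizon $1$ replaced by $q=\|\theta\|^2$.

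\smallskip
\noindent\textbf{The loss.}
We solve the convex problem defining $\ALG_\delta(f)$ by Lagrange duality. This produces convex
functions $\psi_q$, with $\psi_1=f$, and for each $q$ a target law of the margins. The target minimizes
the average of $\psi_q$ among the laws available to Lipschitz algorithms at squared norm $q$. Call the
minimum $m(q)$. Up to a positive weight, our loss is $\psi_q(h)-m(q)$, minus a small increasing function
of $q$ that pushes the iterates outward.

\smallskip
\noindent\textbf{Why the iterates are not trapped.}
When $q$ is larger than a certain value $Q$, the bulk spectrum of the Hessian starts at zero if the
margins have the target law. The outward push then makes the point unstable. For another law the
spectrum can shift upward, by at most a constant times the squared distance to the target. Nothing
forces an arbitrary point of low risk to have margins close to the target. But \emph{the iterates of
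gradient descent are themselves Lipschitz algorithms}. For them, the squared distance to the target is
at most a constant times the excess of the average of $\psi_q$ over $m(q)$. A weight $e^{-Aq}$ lowers the spectrum by
a multiple of this excess, and so cancels the shift.

When $q<Q$, progress comes from the gradient. We apply the decomposition $h\approx G+D$ jointly to the
iterate and to an AMP output. This shows that an iterate with small excess and small tangential
gradient is almost optimal on its sphere, in which case the outward push dominates the radial
derivative. The AMP output is used only in the analysis.

\section{Conclusion}

In the negative perceptron with random labels, empirical risk minimization by noisy gradient descent
needs no more overparametrization than any other Lipschitz algorithm, provided that the loss is well
chosen. The norm of the weights plays the role of the iteration counter in message passing.

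Several questions remain open. Our proof needs Gaussian noise to leave saddles, and it does not cover
noiseless or mini-batch gradient descent. It uses the convexity of $f$ to show that the target law is
isolated. Finally, it would be interesting to treat labels that depend on a signal, where the loss also
affects the test error.

\appendix

\section{Margins of Lipschitz algorithms: Proof of Theorem \ref{thm:energy}(b)}\label{sec:lip}

We begin with two conventions. On $\Omega$, the gradient and Hessian of the risk \eqref{eq:risk} are
bounded by a constant, and for bounded $\theta$ the gradient is $O(n^{-1/2})$-Lipschitz in $X$. Hence each
iterate $\theta^t$ is bounded and $O(n^{-1/2})$-Lipschitz on
$\Omega\cap\{\max_{s<t}\|\xi^s\|\le2\sqrt d\}$. By Kirszbraun's theorem and a projection onto a ball, it agrees on this
event with a Lipschitz algorithm. We identify the two.

For Lipschitz algorithms, inner products, values and gradient norms of $\hR$, and averages
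$n^{-1}\sum_iu(h_i)$ with $|u'(h)|\le C(1+|h|)$ are all $O(n^{-1/2})$-Lipschitz on $\Omega$. So they
concentrate. It suffices to prove our claims along a further subsequence of any given subsequence. We
therefore assume that each such quantity that we use converges in probability to a constant. In particular we
write $q=\lim\|\theta\|^2$.

Let $\theta$ be a Lipschitz algorithm. Let $\theta^{(i)}$ be its expectation over $x_i$, and let
$J_i=\partial\theta/\partial x_i\in\R^{d\times d}$. Define
\[
G=\ip{x_I}{\theta^{(I)}},\qquad D=\tr J_I .
\]
Both depend linearly on $\theta$.

\begin{lem}\label{lem:dec}
\begin{enumerate}
\item[(a)] We have $\|h-G-D\|\to0$ and $\|D\|^2\le\beta^2q+o(1)$. For two algorithms $\theta,\theta'$, the
pair $(G,G')$ converges in law to a centered Gaussian vector whose covariance is the limiting Gram matrix of
$\theta,\theta'$.
\item[(b)] Let $q>0$ and $\varepsilon>0$. For large $n$, on an extension of the probability space, there are a
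filtration $(\cF_t)$ and an $(\cF_t)$-Brownian motion $W$ such that
\[
\|h-W_q-D\|\le\varepsilon,\qquad \E\Var(D\mid\cF_t)\le\beta^2(q-t)+\varepsilon\quad(0\le t\le q).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For a standard Gaussian vector $z$ and a vector field $V$ in the Gaussian Sobolev space, two integrations
by parts give
\begin{equation}\label{eq:stein}
\E\big(\ip zV-\operatorname{div}V\big)^2=\E\|V\|^2+\E\tr[(\nabla V)^2]\le\E\|V\|^2+\E\|\nabla V\|_F^2 .
\end{equation}
The full Jacobian $J$ of $\theta$ has rank at most $d$, so $\|J\|_F^2\le L^2d/n=O(1)$.

\smallskip\noindent\textbf{Step 1. The Gaussian part.}
The Poincar\'e inequality gives $\E\|\theta-\theta^{(i)}\|^2\le\E\|J_i\|_F^2$. Apply \eqref{eq:stein} with
$z=x_i$ and $V=\theta-\theta^{(i)}$, and average over $i$. We get
$\|h-G-D\|^2\le 2\E\|J\|_F^2/n\to0$. Given $I$, $\xi$ and the other rows, $(G,G')$ is centered Gaussian, and its
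covariance is the Gram matrix of $\theta^{(I)},\theta'^{(I)}$. This matrix has the stated limit because
$\E\|\theta-\theta^{(I)}\|^2\to0$.

\smallskip\noindent\textbf{Step 2. The divergence.}
Let $\Pi_k$ be the projection onto the $k$-th Wiener chaos of $(X,\xi)$, and put
$w_k=\E\|\Pi_k\theta\|^2$. Then $\sum_kw_k\to q$ and $\sum_kkw_k=\E\|J\|_F^2=O(1)$. Fix $k$ and let
$u_i=\Pi_k\tr J_i$. Integration by parts gives
\[
\sum_i\E u_i^2=\sum_i\E[u_i\tr J_i]=\sum_{j=1}^d\E[\theta_jZ_j],\qquad
Z_j=\sum_i\Big(X_{ij}u_i-\frac{\partial u_i}{\partial X_{ij}}\Big).
\]
Each $Z_j$ lies in the chaos of order $k+1$. Apply \eqref{eq:stein} to each column of $X$ and use
$\E\|\nabla u_i\|^2=k\E u_i^2$. This gives $\sum_j\E Z_j^2\le(d+k)\sum_i\E u_i^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chaos}
\frac1n\sum_i\E(\Pi_k\tr J_i)^2\le\frac{d+k}{n}\,w_{k+1}.
\end{equation}
Summing over $k$ completes the proof of (a).

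\smallskip\noindent\textbf{Step 3. The filtration.}
Realize $(X,\xi)$ as the value at $p=1$ of a standard Brownian motion $\mathbf B_p=(X(p),\xi(p))$. Let $\mathcal H_p$ be
generated by $I$ and this motion up to time $p$. Conditioning on $\mathcal H_p$ multiplies squared norms in the
$k$-th chaos by $p^k$ and keeps different chaoses orthogonal. Put
\[
\mathsf t(p)=p\,\E\big\|\E[\theta\mid\mathcal H_p]\big\|^2=\sum_kp^{k+1}w_k .
\]
By \eqref{eq:chaos}, uniformly in $p$,
\begin{equation}\label{eq:var}
\E\Var(D\mid\mathcal H_p)\le\beta^2\sum_k(1-p^k)w_{k+1}+o(1)\le\beta^2(q-\mathsf t(p))+o(1).
\end{equation}
Let $\theta_p=\E[\theta^{(I)}\mid\mathcal H_p]$. By the Clark--Ocone formula, $d\theta_p=A_p\,d\mathbf B_p$ with
$\|A_p\|_{\rm op}\le L/\sqrt n$. Given $I$, the matrix $A_p$ is independent of the path $x_I(\cdot)$. The martingale
$Y_p=\ip{x_I(p)}{\theta_p}$ runs from $0$ to $G$. With errors measured in $L^1$, uniformly in $p$,
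\begin{align*}
\langle Y\rangle_p&=\int_0^p\big(\|\theta_s\|^2+\|A_s^{\top}x_I(s)\|^2\big)ds
=\int_0^p\big(\|\theta_s\|^2+s\|A_s\|_F^2\big)ds+o(1)\\
&=p\|\theta_p\|^2+o(1)=\mathsf t(p)+o(1).
\end{align*}
The second equality holds because $\|A_sA_s^\top\|_F^2=O(1/n)$. The third is It\^o's formula, whose martingale
term has variance $O(1/n)$. The fourth follows from the Poincar\'e inequality and Step 1.

Fix a large integer $m$ and choose $p_k$ with $\mathsf t(p_k)=k\,\mathsf t(1)/m$. We modify $Y$ in $m$ stages.
In stage $k$, follow the increments of $Y$ on $[p_{k-1},p_k]$, freezing them once their quadratic variation reaches $q/m$.
If it has not reached $q/m$ at $p_k$, make up the deficit with an independent Brownian motion. The result is a
continuous martingale with quadratic variation exactly $kq/m$ after stage $k$. Its final value differs from $G$ by
$o(1)$ in $L^2$. The Dambis--Dubins--Schwarz time change turns it into a Brownian motion $W$, for a filtration
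with $\cF_{kq/m}\supseteq\mathcal H_{p_k}$. Now (b) follows from \eqref{eq:var} if $\beta^2q/m<\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}(b)]
The hypotheses imply $|f'(h)|\le C(1+|h|)$. So the empirical average concentrates around $\E f(h)$, which is at least
$\E f(W_1+D)-C\varepsilon$ by Lemma \ref{lem:dec}(b). Replace $D$ by its conditional expectation given
$(W_t)_{t\le1}$. By Jensen's inequality this does not increase $\E f(W_1+D)$ or $\|D\|$. The variance bounds now hold in the
natural filtration of $W$, since the increments of $W$ after time $t$ are independent of $\cF_t$.
Let $n\to\infty$ and $\varepsilon\to0$, and take a weak limit in $L^2$ of Wiener space. The objective and the constraints
are convex and norm continuous, hence weakly lower semicontinuous. So the limit lies in $\mathcal D_\delta$, and the claim follows.
\end{proof}

The same compactness argument shows that the infimum defining $\ALG_\delta(f)$ is attained.

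\section{The target laws}\label{sec:plan}

In Appendices \ref{sec:plan} and \ref{sec:land}, $f$ is smooth and convex, all derivatives of $f'$ are bounded, and
\begin{equation}\label{eq:M}
-M\le f'\le-1/M,\qquad f''\le M,\qquad |f'''|\le M .
\end{equation}
We fix an integer $N$ and put $t_k=k/N$. The constants $C,c>0$ may depend on $\delta$ and $f$, but
not on $N$, unless stated otherwise.

\subsection{Multipliers}

Write $\E_k=\E[\,\cdot\mid\cF_{t_k}]$. Minimize $\E f(W_1+D)$ subject to
\[
\|D\|^2\le\beta^2,\qquad\|D-\E_kD\|^2\le\beta^2(1-t_k)\quad(1\le k<N).
\]
A minimizer $D^*$ exists, and its value is at most $\ALG_\delta(f)$. The point $D=0$ is strictly feasible. So there
are multipliers $\pi_0,\dots,\pi_{N-1}\ge0$, vanishing on the inactive constraints, such that
\begin{equation}\label{eq:KKT}
f'(W_1+D^*)+\cK_1D^*=0,\qquad\text{where}\quad
\cK_q=\pi_0\,{\rm Id}+\sum_{k\ge1:\ t_k<q}\pi_k({\rm Id}-\E_k).
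\end{equation}
Let $\mu=\E D^*$. Taking expectations gives $\pi_0\mu\ge1/M$. Hence $\pi_0>0$, $\|D^*\|=\beta$, and
\eqref{eq:KKT} has only one solution by strict monotonicity. Since $\mu\le\beta$ and
$\pi_0\|D^*\|\le\|\cK_1D^*\|\le M$, we have $c\le\pi_0\le C$ and $\mu\ge c$. Put
$\gamma_k=(\pi_0+\dots+\pi_k)^{-1}$, and $\gamma(t)=\gamma_k$ on $[t_k,t_{k+1})$.

\subsection{The optimal process}

The Moreau envelope of a smooth convex function $u$ is $\mathsf M_\gamma u(z)=\min_h\{u(h)+(z-h)^2/(2\gamma)\}$. If
$g=\mathsf M_\gamma u$ and $z=h+\gamma u'(h)$, then
\begin{equation}\label{eq:moreau}
g'(z)=u'(h),\qquad g''(z)=\frac{u''(h)}{1+\gamma u''(h)},\qquad g'''(z)=\frac{u'''(h)}{(1+\gamma u''(h))^3}.
\end{equation}
Conversely, every smooth convex $g$ with $\gamma\sup g''<1$ is the envelope of a smooth convex function
$\mathsf M_\gamma^{-1}g$. Set $f_1=f$. Going backward in $k$, define for $t\in[t_k,t_{k+1})$
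\[
g_t(z)=\E\,\mathsf M_{\gamma_k}f_{t_{k+1}}\big(z+W_{t_{k+1}-t}\big),\qquad f_t=\mathsf M_{\gamma_k}^{-1}g_t .
\]
By \eqref{eq:moreau}, every $f_t$ is convex and satisfies the first two bounds in \eqref{eq:M}. The function $g_t$ is obtained from
$f$ by Gaussian convolutions and Moreau envelopes, because
$\mathsf M_{\gamma_k}=\mathsf M_{\gamma_k-\gamma_{k+1}}\mathsf M_{\gamma_{k+1}}$. Neither operation increases the
supremum of the third derivative. Hence $|g_t'''|\le M$ and $|f_t'''|\le C$. The functions $f_t$ are continuous in $t$. On each
cell of the grid all derivatives of $f_t'(h)$ in $(t,h)$ are bounded, by constants that may depend on $N$, and
\begin{equation}\label{eq:HJB}
\partial_tf_t=-\frac12\,\frac{f_t''}{1+\gamma(t)f_t''}.
\end{equation}

Let $v_t(h)=-\gamma(t)f_t''(h)/(1+\gamma(t)f_t''(h))$. This function takes values in $[-1,0]$ and is $C$-Lipschitz in $h$.
Define a process $Z$ by $Z_0=0$ and $dZ=dW$ inside each cell, and put
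\[
U_t=g_t'(Z_t),\qquad H_t=Z_t-\gamma(t)U_t,\qquad D_t=H_t-W_t .
\]
At $t_k$ we reset $Z$ to $H+\gamma_kU$. Then $H$ and $U=f_t'(H)$ are continuous, and It\^o's formula gives
\[
D_0=-\gamma_0U_0,\qquad dD_t=v_t(H_t)\,dW_t=-\gamma(t)\,dU_t .
\]
Consequently
\begin{equation}\label{eq:first}
f_q'(H_q)=-\cK_qD_q\qquad(0<q\le1).
\end{equation}
Comparing with \eqref{eq:KKT}, we get $D_1=D^*$ and $D_0=\mu$. The martingale $H$ starts at $\mu\le\beta$ and has volatility
in $[0,1]$. Therefore
\begin{equation}\label{eq:H1}
\E f(H_1)\le\ALG_\delta(f),\qquad \E|H_1|^3\text{ is bounded in terms of $\delta$ only}.
\end{equation}

\subsection{The two regimes}\label{sec:switch}

Let $b(t)=\E v_t(H_t)^2$, and let $B(t)=\beta^2(1-t)-\int_t^1b$ be the slack in the constraint at time $t$. Then
$B(0)=\mu^2$ and $B(1)=0$. For $k\ge1$ we have $B(t_k)\ge0$, with equality if $\pi_k>0$. Inside a cell,
$v_t(H_t)=-\gamma_kg_t''(Z_t)$ is a martingale with bounded volatility, so $0\le b'\le C$. If $\pi_k=0$, then $b$ is
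continuous at $t_k$.

Call $t_k$ \emph{marked} if $k=N$, or if $k\ge1$ and $\pi_k>0$. Let $Q$ be the first marked point. Between consecutive marked
points $b$ is nondecreasing, so $B$ is convex there. As $B$ vanishes at both ends, it is nonpositive in between. It follows
that $B$ vanishes at every grid point of $[Q,1]$. So $b$ has average $\beta^2$ on every cell of $[Q,1]$. Since
$b\le M^2\gamma^2$, we obtain
\begin{equation}\label{eq:tight}
|b-\beta^2|+|B|\le C/N\quad\text{and}\quad\gamma\ge c\qquad\text{on }[Q,1).
\end{equation}
Also, by It\^o's formula and \eqref{eq:HJB}, the function $m(q)=\E f_q(H_q)$ satisfies
\begin{equation}\label{eq:mprime}
m'(q)=-b(q)/(2\gamma(q))\qquad\text{off the grid in }[Q,1].
\end{equation}
On $[0,Q)$ we have $\gamma=\gamma_0$, $Z=W$, and $b$ is nondecreasing. From $B(Q-1/N)\ge0=B(Q)$ and $B(0)=\mu^2$ we get
\begin{equation}\label{eq:root}
b\le\beta^2+C/N\ \text{ on }[0,Q),\qquad \mu^2+\int_0^Qb=\beta^2Q .
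\end{equation}
In particular $Q\ge c$.

For $q\in[Q,1]$ put $\psi_q=f_q$. For $q<Q$ the variable $D_q$ may be too large for Lemma \ref{lem:dec}(a), so we
modify it. Fix a smooth $\chi$ on $[0,1]$ with $0\le\chi(r)\le r$, $\chi=0$ on $[0,1/2]$ and $\chi(1)=1$. For $0<q<Q$ put
$s=\chi(q/Q)$ and
\[
\alpha(q)=\Big(\beta^2q-s^2\int_0^qb\Big)^{1/2}-s\mu,\qquad F_q=\alpha(q)-s\gamma_0g_q',\qquad
\psi_q=\mathsf M_{\gamma_0}^{-1}\Big(s\,g_q(z)-\frac{\alpha(q)z}{\gamma_0}\Big).
\]
By \eqref{eq:root}, the quantity under the square root is at least $\mu^2q/Q$. So $\alpha\ge0$, and $\psi_q$ is convex and
decreasing, with $\psi_q''\le M$. Since $F_q(W_q)=\alpha(q)+sD_q$, we have
\begin{equation}\label{eq:F}
\psi_q'(z+F_q(z))=-\frac{F_q(z)}{\gamma_0},\qquad\E F_q(W_q)^2=\beta^2q,\qquad\E F_q'(W_q)^2=s^2b(q).
\end{equation}
For these $q$ define $m(q)=\E\psi_q(W_q+F_q(W_q))=s\,g_0(0)-\beta^2q/(2\gamma_0)$.

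Both $\psi_q$ and $m(q)$ are continuous at $Q$. The formulas above give
\begin{align}
|\partial_q\psi_q(h)|+|m'(q)|&\le C(1+|h|)&&\text{for almost every }q\in[Q/2,1],\label{eq:dq}\\
\psi_q(h)-m(q)&=\gamma_0^{-1}\beta\sqrt q\,(\beta\sqrt q-h)&&\text{for }q\le Q/2.\label{eq:lin}
\end{align}
The \emph{excess} of a Lipschitz algorithm with $q\in(0,1]$ is $\ex=\lim n^{-1}\sum_i\psi_q(h_i)-m(q)$.

\section{The landscape seen by Lipschitz algorithms}\label{sec:land}

\subsection{Large norm: Negative curvature}

For $a\in[0,M]^n$ let
\[
S(a)=\frac1nX^\top\operatorname{diag}(a)X,\qquad
\Xi_a(\gamma)=\frac1n\sum_i\frac{a_i}{1+\gamma a_i}-\frac{\beta^2}{\gamma},\qquad
\mathcal E(a)=\sup_{\gamma>0}\Xi_a(\gamma).
\]

\begin{lem}\label{lem:MP}
For every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that with high probability, for all $a\in[0,M]^n$
simultaneously, $S(a)$ has at least $c(\varepsilon)d$ eigenvalues below $\mathcal E(a)+\varepsilon$.
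\end{lem}

\begin{proof}
First take deterministic weights whose empirical law converges to $\nu$. By the Marchenko--Pastur theorem \cite{MP,SB},
the spectral distribution of $S(a)$ converges to a law $\varrho$. Its transform
$\mathsf s(x)=\int(\lambda-x)^{-1}\varrho(d\lambda)$ satisfies
\[
x=\int\frac{a\,\nu(da)}{1+\beta^2\mathsf s(x)a}-\frac1{\mathsf s(x)}\qquad(x<0).
\]
By analytic continuation this holds for all $x$ to the left of the support of $\varrho$, where $\mathsf s(x)>0$. Taking
$\gamma=\beta^2\mathsf s(x)$ shows that every such $x$ is at most $\liminf\mathcal E(a)$. Thus a positive fraction of the
eigenvalues lies below $\mathcal E(a)+\varepsilon/3$. The set of laws on $[0,M]$ is compact. So for large $n$ the
expected fraction is bounded below uniformly in $a$.

For a Lipschitz function $u$, the average of $u(\sqrt\lambda)$ over the eigenvalues of $S(a)$ is an
$O(1/n)$-Lipschitz function of $X$, by the Hoffman--Wielandt inequality for singular values. Its deviations of fixed size
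therefore have probability $e^{-cn^2}$, as in \cite{GZ}. Take $u$ to be a smoothed indicator, and apply a union bound over a
fine $\ell_\infty$-net of $[0,M]^n$, of size $e^{O(n)}$. On $\Omega$, both $S(a)$ and $\mathcal E(a)$ are Lipschitz in
$a$ for the $\ell_\infty$ norm, which extends the bound to all $a$.
\end{proof}

\begin{lem}\label{lem:outer}
There is $A>0$, independent of $N$, such that every Lipschitz algorithm with $q\in[Q,1]$ satisfies:
\begin{enumerate}
\item[(a)] $\limsup\mathsf W_2(\Law(h),\Law(H_q))^2\le2\gamma_0\ex+C/N$.
\item[(b)] If $q$ is not a grid point and $a_i=f_q''(h_i)$, then with high probability
\[
\mathcal E(a)+\frac2n\sum_i\partial_qf_q(h_i)-2m'(q)\le2A\ex+C/N .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $W$ and $D$ from Lemma \ref{lem:dec}(b), build $H$ from this $W$, and put $\Delta=D-D_q$. By convexity and
\eqref{eq:first},
\[
\ex+C\varepsilon\ge-\ip{\cK_qD_q}{\Delta}
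=\tfrac12\big(\ip{\cK_q\Delta}{\Delta}+\ip{\cK_qD_q}{D_q}-\ip{\cK_qD}{D}\big).
\]
Constraints with a positive multiplier are active. Hence, with sums over $k\ge0$ such that $t_k<q$,
\[
\ip{\cK_qD_q}{D_q}=\sum_k\pi_k\big(\beta^2(q-t_k)+B(q)\big),\qquad
\ip{\cK_qD}{D}\le\sum_k\pi_k\big(\beta^2(q-t_k)+\varepsilon\big).
\]
Now use $\cK_q\succeq\gamma_0^{-1}{\rm Id}$, $\sum_k\pi_k\le C$ and \eqref{eq:tight}, and let $\varepsilon\to0$.

(b) Write $\gamma=\gamma(q)$. By \eqref{eq:HJB}, \eqref{eq:tight} and \eqref{eq:mprime}, the left side is
$\mathcal E(a)-\Xi_a(\gamma)+O(1/N)$. Put $v_i=v_q(h_i)$ and $\bar v^2=n^{-1}\sum_iv_i^2$. We claim that
\begin{equation}\label{eq:quad}
\mathcal E(a)-\Xi_a(\gamma)\le C(\bar v-\beta)^2 .
\end{equation}
The left side is bounded, so we may assume $\bar v\ge\beta/2$. For every $\gamma'>0$ and $a\ge0$,
\begin{equation}\label{eq:min}
\min_w\Big\{a(y+w)^2+\frac{w^2}{\gamma'}\Big\}=\frac{a\,y^2}{1+\gamma'a}.
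\end{equation}
Take $y=1$ and $w=rv_i$ with $r=\beta/\bar v$, and average over $i$. The terms involving $\gamma'$ cancel, and we get
\[
\mathcal E(a)\le\frac1n\sum_ia_i(1+rv_i)^2=\Xi_a(\gamma)+\frac{(r-1)^2}n\sum_ia_i|v_i| .
\]
The equality comes from completing the square in \eqref{eq:min} with $\gamma'=\gamma$, where the minimizer is $v_i$.
This proves \eqref{eq:quad}.

Since $v_q$ is $C$-Lipschitz, $|\bar v-\sqrt{b(q)}|\le C\,\mathsf W_2(\Law(h),\Law(H_q))+o_{\mathbb P}(1)$. We conclude by
\eqref{eq:tight} and part (a), which also gives $\ex\ge-C/N$.
\end{proof}

\subsection{Small norm: A gradient inequality}

Fix a small $\upsilon\in(0,Q/2)$; recall that $Q\ge c$. Take $N$ so large that the errors $C/N$ in Lemma \ref{lem:outer} are
below $\upsilon/4$, and that, by \eqref{eq:root} and \eqref{eq:F},
\begin{equation}\label{eq:AT}
\E F_q'(W_q)^2\le(1-\upsilon)\beta^2\qquad\text{for }q\le Q-\upsilon .
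\end{equation}

\begin{lem}\label{lem:inner}
Every Lipschitz algorithm with $0<q<Q$ has $\ex\ge0$. Moreover there is $e_0>0$, which may depend on $\upsilon$ and $N$ but
not on the algorithm, with the following property. If $q\in[Q/2,Q-\upsilon]$ and $\ex\le e_0$, then $\ex\le2r$, where
$r$ is the limiting norm of the component of $n^{-1}\sum_i\psi_q'(h_i)x_i$ orthogonal to $\theta$.
\end{lem}

\begin{proof}
Write $\psi,F,\gamma$ for $\psi_q,F_q,\gamma_0$. Along a subsequence, pass to a limit in law of $(G,D)$, and keep the same names.
Then $h=G+D$, $G\sim\mathsf N(0,q)$ and $\|D\|^2\le\beta^2q$. Averages of continuous functions of linear growth
converge, by uniform integrability. Convexity and \eqref{eq:F} give
\begin{equation}\label{eq:grow}
\ex\ge-\frac1\gamma\ip{F(G)}{D-F(G)}\ge\frac1{2\gamma}\|D-F(G)\|^2 .
\end{equation}
This proves the first claim. Now let $q\in[Q/2,Q-\upsilon]$. If $(G,G')$ is a centered Gaussian pair with both variances
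$q$, the Hermite expansion of $F$ and \eqref{eq:AT} give
\begin{equation}\label{eq:contr}
\|F(G)-F(G')\|^2\le(1-\upsilon)\beta^2\|G-G'\|^2 .
\end{equation}

\smallskip\noindent\textbf{Step 1. A nearly optimal comparison point.}
Start from $w^0=\sqrt{q/d}\,(1,\dots,1)$ and $z^0=Xw^0$, and iterate
\[
w^{k+1}=\frac1dX^\top F(z^k)-\Big(\frac1d\sum_iF'(z_i^k)\Big)w^k,\qquad z^{k+1}=Xw^{k+1}-F(z^k).
\]
Each $w^k$ is a Lipschitz algorithm in the sense of Appendix \ref{sec:lip}. We have $\delta\,\E F(W_q)^2=q$. State evolution
\cite{BM,BMN} then says that $\|w^k\|^2\to q$, and that the empirical law of the rows of $(z^0,\dots,z^k)$ converges in
$\mathsf W_2$ to that of a centered Gaussian vector $(G_0,\dots,G_k)$ with variances $q$ and
\[
\|G_{j+2}-G_{j+1}\|^2=\delta\,\|F(G_{j+1})-F(G_j)\|^2 .
\]
By \eqref{eq:contr} these differences tend to zero. Since $Xw^{k+1}=z^{k+1}+F(z^k)$, the excess of $w^k$ tends to zero.
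Let $\theta'=w^k$, with excess $\ex'\le e_0$.

\smallskip\noindent\textbf{Step 2. The two points are close.}
Pass to a joint limit $(G,D,G',D')$. By Lemma \ref{lem:dec}(a) applied to $\theta\pm\theta'$, we have
$\|D\pm D'\|\le\beta\|G\pm G'\|$. Put $\rho=\|G-G'\|=\lim\|\theta-\theta'\|$. Then, using \eqref{eq:contr},
\[
\|D+D'\|^2\le\beta^2(4q-\rho^2),\qquad\|F(G)+F(G')\|^2\ge\beta^2\big(4q-(1-\upsilon)\rho^2\big).
\]
By \eqref{eq:grow} the left sides differ by $O(\sqrt{e_0})$. So $\rho=o(1)$. In the rest of this proof, $o(1)$ tends to zero
with $e_0$, uniformly in $q$ and in the algorithms.

\smallskip\noindent\textbf{Step 3. Convexity along the segment.}
If $\rho=0$ then $\ex=\ex'$, so suppose $\rho>0$. Let $y=h'-h=\rho\zeta+(D'-D)$, where $\zeta=(G'-G)/\rho$ is a standard
Gaussian whose correlation with $G$ is $O(\rho)$. Taylor's formula gives
\[
\ex'-\ex=\E[\psi'(h)y]+\tfrac12\E[\bar a\,y^2],\qquad\bar a=2\int_0^1(1-t)\psi''(h+ty)\,dt\ge0 .
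\]
Put $\lambda=\E[h\psi'(h)]/q$. Split $n^{-1}\sum_i\psi'(h_i)x_i$ into its radial and tangential parts, and use
$\ip{\theta}{\theta'-\theta}\to-\rho^2/2$. We get $\E[\psi'(h)y]\ge-\lambda\rho^2/2-r\rho$.

Let $a=\psi''(G+F(G))$ and $\Xi(\gamma')=\E[a/(1+\gamma'a)]-\beta^2/\gamma'$. By \eqref{eq:grow} and Step 2,
$\|\bar a-a\|=o(1)$. Hence \eqref{eq:min} gives, for any fixed $\gamma'>0$,
\[
\E[\bar a\,y^2]\ge\rho^2\,\E\frac{\bar a\,\zeta^2}{1+\gamma'\bar a}-\frac{\beta^2\rho^2}{\gamma'}
=\rho^2\big(\Xi(\gamma')+o(1)\big).
\]
Differentiating \eqref{eq:F} gives $F'(G)=-\gamma a/(1+\gamma a)$. By Gaussian integration by parts and \eqref{eq:AT},
\[
\lambda=-\frac{\E[(G+F(G))F(G)]}{\gamma q}+o(1)=\Xi(\gamma)+o(1),\qquad
\Xi'(\gamma)=\frac{\beta^2-\E F'(G)^2}{\gamma^2}\ge\frac{\upsilon\beta^2}{\gamma^2}.
\]
Take $\gamma'$ slightly larger than $\gamma$, and then $e_0$ small. Then $\E[\bar a\,y^2]\ge\lambda\rho^2$, and so
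$\ex\le\ex'+2r$. Letting $k\to\infty$ finishes the proof.
\end{proof}

\subsection{The loss}

Let $\omega(q)=\sqrt{Q/q}$ for $q\le Q$, and $\omega(q)=e^{-A(q-Q)}$ for $Q\le q\le1$. Put
\[
\ell_0(h,q)=\omega(q)\big(\psi_q(h)-m(q)\big).
\]
By \eqref{eq:lin}, $\ell_0(h,q)=c_0(\beta\sqrt q-h)$ for $q\le Q/2$, where $c_0=\beta\sqrt Q/\gamma_0$.

Next we remove the kinks at the grid points of $[Q,1]$. Let $\mathcal J_0$ be the union of the closed intervals of length $\upsilon/N$
centered at these points, and let $\mathcal J=\mathcal J_0\cup[Q-\upsilon,Q]$. The length of $\mathcal J$ is at most $2\upsilon$. Choose a smooth
$\vartheta:[0,\infty)\to[0,1]$ with $0\le\vartheta'\le2$ that is the identity on $[0,1]\setminus\mathcal J_0$ and equals $t_k$ near
each grid point $t_k\ge Q$. In particular $\vartheta=1$ on $[1,\infty)$. Our loss is
\begin{equation}\label{eq:loss}
\ell(h,q)=\ell_0(h,\vartheta(q))-\tau(q).
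\end{equation}
Here $\tau$ is nondecreasing, smooth on $(0,\infty)$ and constant on $[2,\infty)$, and it satisfies:
\begin{enumerate}
\item[(i)] $\tau(q)=c_0\beta\sqrt q$ near $0$, and $2\sqrt q\,\tau'(q)\le c_0\beta$ on $(0,Q/2]$;
\item[(ii)] $\tau'>0$ on $(0,1]$, and $\tau(Q-\upsilon)\le e_0$;
\item[(iii)] $\tau'\ge\upsilon$ on $[Q,1]$, and $\tau'\ge C_1$ on $\mathcal J$;
\item[(iv)] $\tau(2)\le(2C_1+2)\upsilon$.
\end{enumerate}
The constant $C_1$ is fixed in the next proof, independently of $N$ and $\upsilon$. These conditions are compatible, since
$\tau$ may increase arbitrarily little on $[0,Q-\upsilon]$. By (i), $\ell=-c_0h$ near $q=0$. Thus $\ell$ is a regular loss.

\begin{prop}\label{prop:land}
There is $c_*>0$, depending only on $\ell$ and $\delta$, with the following property. For every Lipschitz algorithm with $q\le1$
and $\lim\hR(\theta)\le0$, with high probability either $\|\nabla\hR(\theta)\|\ge c_*$, or $\nabla^2\hR(\theta)$ has at least
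$c_*d$ eigenvalues below $-c_*$.
\end{prop}

It is essential that $c_*$ does not depend on the Lipschitz constant of the algorithm.

\begin{proof}
With derivatives of $\ell$ evaluated at $(h_i,\|\theta\|^2)$,
\begin{equation}\label{eq:hess}
\nabla^2\hR(\theta)=\frac1nX^\top\operatorname{diag}(\partial_h^2\ell)X+\Big(\frac2n\sum_i\partial_q\ell\Big)I_d
+(\text{a matrix of rank at most }2).
\end{equation}
We distinguish four cases.

\emph{Case $q<Q/2$.} Here $\nabla\hR=(c_0\beta-2\|\theta\|\tau')\theta/\|\theta\|-c_0n^{-1}\sum_ix_i$, where the first term vanishes near the origin.
The norm of the second term tends to $c_0\beta$. By (i) and (ii), the norm of the first is at most $c_0\beta$ minus a positive constant.

\emph{Case $Q/2\le q<Q-\upsilon$.} We have $\omega\ge1$ and $\omega\ex-\tau(q)\le0$, so $\ex\le e_0$ by (ii). Let
$\Gamma=\lim\|\nabla\hR(\theta)\|$. Lemma \ref{lem:inner} gives $\ex\le2\Gamma$. Consider
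\[
j(u)=\lim\frac1n\sum_i\ell_0(uh_i,u^2q)
\]
on a fixed neighborhood of $u=1$. This function has a bounded second derivative. It is nonnegative, by Lemma
\ref{lem:inner} applied to $u\theta$. Also $j(1)=\omega\ex=O(\Gamma)$. For small $\Gamma$ it follows that $|j'(1)|=O(\sqrt\Gamma)$. On the other hand,
$\ip{\nabla\hR(\theta)}{\theta}\to j'(1)-2q\tau'(q)$. So $2q\tau'(q)\le\Gamma+O(\sqrt\Gamma)$, which bounds $\Gamma$ from below by (ii).

\emph{Case $q\in\mathcal J$.} By \eqref{eq:dq}, on $\Omega$ the first two terms in \eqref{eq:hess} sum to at most
$(C-2\tau'(q)+o(1))I_d$, with $C$ independent of $N$ and $\upsilon$. Take $C_1=C+1$.

\emph{Case $q\in[Q,1]\setminus\mathcal J$.} With $a_i=f_q''(h_i)$, the first two terms in \eqref{eq:hess} equal, up to $o(1)$ in operator norm,
\[
\omega\Big[S(a)+\Big(\frac2n\sum_i\partial_qf_q(h_i)-2m'(q)-2A\ex\Big)I_d\Big]-2\tau'(q)I_d .
\]
Apply Lemma \ref{lem:MP} with $\varepsilon=\upsilon/4$, and Lemma \ref{lem:outer}(b). A fixed positive fraction of the eigenvalues of the
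bracket is below $\upsilon/2$. Since $\omega\le1$ and $\tau'\ge\upsilon$, the same fraction of the eigenvalues of the whole matrix is below $-\upsilon$.
The term of rank two changes this count by at most two.
\end{proof}

\section{Noisy gradient descent: Proof of Theorem \ref{thm:energy}(a)}

First let $f$ be as in Appendix \ref{sec:plan}, and use the loss \eqref{eq:loss}. Let $\Lambda\ge1$ bound the gradient and the Hessian of
$\hR$ on $\Omega$, and let $\eta\le1/\Lambda$. By \eqref{eq:hess}, on $\Omega$,
\begin{equation}\label{eq:frob}
d^{-1/2}\|\nabla^2\hR(\theta)-\nabla^2\hR(\theta')\|_F\le C_\ell\big(\|\theta-\theta'\|+d^{-1/2}\big).
\end{equation}

\begin{lem}\label{lem:escape}
There is $K$ such that the following holds for all small $\sigma>0$ and large $n$. Fix $X\in\Omega$, and start the iteration
\eqref{eq:GD} at a point $\theta^0$ that satisfies one of the two alternatives of Proposition \ref{prop:land}. Then
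$\E\hR(\theta^K)\le\hR(\theta^0)-\sigma^2$.
\end{lem}

\begin{proof}
Smoothness gives
\begin{equation}\label{eq:desc}
\E\hR(\theta^{t+1})\le\E\hR(\theta^t)-\frac\eta2\E\|\nabla\hR(\theta^t)\|^2+\frac{\Lambda\sigma^2}2 .
\end{equation}
Suppose that the conclusion fails. Then $\eta\sum_{t<K}\E\|\nabla\hR(\theta^t)\|^2\le(K\Lambda+2)\sigma^2$, and hence
$\E\|\theta^t-\theta^0\|^2\le9K^2\sigma^2$ for $t\le K$. For small $\sigma$ we also get $\|\nabla\hR(\theta^0)\|<c_*$, so the
second alternative holds. Gaussian integration by parts gives
\[
\E\big[(\theta^K-\theta^0)(\xi^0)^\top\big]=\frac\sigma{\sqrt d}\,P,\qquad
P=\E\big[(I_d-\eta\nabla^2\hR(\theta^{K-1}))\cdots(I_d-\eta\nabla^2\hR(\theta^1))\big].
\]
By Bessel's inequality, $\sigma^2\|P\|_F^2/d\le\E\|\theta^K-\theta^0\|^2$. Now compare $P$ with
$(I_d-\eta\nabla^2\hR(\theta^0))^{K-1}$, one factor at a time, using \eqref{eq:frob}. We obtain
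\[
3K\ge d^{-1/2}\|P\|_F\ge\sqrt{c_*}\,(1+\eta c_*)^{K-1}-C_{\ell,K}(\sigma+d^{-1/2}).
\]
This is false if we take $K$ large, then $\sigma$ small and $n$ large.
\end{proof}

Return to the iteration started at the origin. Along a subsequence, let $q_t$ and $R_t$ be the limits of $\|\theta^t\|^2$ and
$\hR(\theta^t)$. We have $R_0=0$. Each $\theta^t$ is a Lipschitz algorithm. So if $q_t\le1$ and $R_t\le0$, Proposition
\ref{prop:land} and Lemma \ref{lem:escape} give $R_{t+K}\le R_t-\sigma^2$. Here we may pass from expectations to limits
because the increments of $\hR$ are bounded in $L^2$ on $\Omega$.

The risk is at least $-\Lambda$ on the unit ball. So there is a first multiple $t^*$ of $K$ with $q_{t^*}>1$, and
$t^*\le T:=K(\lceil\Lambda/\sigma^2\rceil+1)$. With high probability the iteration stops by time $t^*$. By \eqref{eq:desc},
$R_t\le K\Lambda\sigma^2$ for all $t\le t^*$.

Up to an event of vanishing probability, the stopping time is one of the finitely many $t\le t^*$ with $q_{t-1}\le1\le q_t$.
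For such $t$ we have $\sqrt{q_t}\le1+\eta\Lambda+\sigma$. Also $\ell(h,q)=\omega(1)(f(h)-m(1))-\tau(q)$ for $q\ge1$. So the
Lipschitz algorithm $\theta^t/\sqrt{q_t}$ has excess at most
\[
e^A\big(\tau(2)+K\Lambda\sigma^2\big)+C(\eta\Lambda+\sigma).
\]
By (iv), this is at most $C\upsilon$ for small $\eta$ and then small $\sigma$. By Lemma \ref{lem:outer}(a), the margins of
$\theta^t/\sqrt{q_t}$ satisfy
\begin{equation}\label{eq:final}
\limsup\mathsf W_2(\Law(h),\Law(H_1))^2\le C\upsilon ,
\end{equation}
where $C$ does not depend on $\upsilon$ or $N$.

Finally, let $f$ be as in the theorem. Let $f^R\le f$ agree with $f$ on $[-R,R]$ and follow its tangent lines outside. Let
$\tilde f(h)=\E f^R(h+\iota W_1)-\iota h$. For $\iota>0$ this function satisfies the assumptions of Appendix \ref{sec:plan}.
Apply the construction to $\tilde f$. We have
\[
0\le f-f^R\le C(1+h^2)\mathbf 1_{|h|>R},\qquad|\tilde f-f^R|\le C_R\,\iota\,(1+|h|).
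\]
So \eqref{eq:H1} gives $\E f(H_1)\le\ALG_\delta(f)+\varepsilon/2$ for every $N$, if $R$ is large and then $\iota$ is small. Now
take $\upsilon$ small in \eqref{eq:final}. Since $|f'(h)|\le C(1+|h|)$ and empirical averages concentrate, the theorem follows.
\qed

\section{Exact solutions: Proof of Theorem \ref{thm:main}}

\noindent\textbf{Part (b).}
Let $f(h)=(\kappa-h)_+^2$. The infimum defining $\ALG_\delta(f)$ is attained, so it is positive for $\delta>\dalg(\kappa)$.
On $\Omega$, a point within distance $c$ of a solution has $n^{-1}\sum_if(h_i)\le(2+\beta)^2c^2$. The claim follows from Theorem
\ref{thm:energy}(b).

\medskip\noindent\textbf{Part (a).}
Choose $\delta'>\delta$ and $D\in\mathcal D_{\delta'}$ with $W_1+D\ge\kappa$. For small $\Delta>0$ we have
$D+3\Delta\in\mathcal D_\delta$ and $\kappa+3\Delta<0$. Thus $f(h)=(\kappa+3\Delta-h)_+^2$ has $\ALG_\delta(f)=0$. Put
\[
\kappa'=\kappa+2\Delta,\qquad V(\theta)=\frac1n\sum_i(\kappa'-h_i)_+^2,\qquad\mathcal P=\{\theta:V(\theta)=0\}.
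\]
We claim that there is $\varepsilon_0>0$ such that with high probability, for all $\theta$,
\begin{equation}\label{eq:error}
\frac1n\sum_if(h_i)\le\varepsilon_0\quad\Longrightarrow\quad\dist(\theta,\mathcal P)^2\le5\delta\,V(\theta).
\end{equation}
The projection of $\theta$ onto the polyhedron $\mathcal P$ is $\theta+X^\top\lambda$, where $\lambda\ge0$ is supported on the
constraints that are tight at the projection. Hence
\[
\|X^\top\lambda\|^2=\sum_i\lambda_i(\kappa'-h_i)\le\sqrt{\varepsilon_0n}\,\|\lambda\|_2-\Delta\|\lambda\|_1 .
\]
So $\|\lambda\|_1\le\sqrt k\,\|\lambda\|_2$ with $k=\varepsilon_0n/\Delta^2$. The unit vectors with this property form a set of
Gaussian width $w\le C\sqrt{k\log(2n/k)}$ \cite{PV}. By Gordon's theorem \cite{Gor}, with high probability
$\|X^\top\lambda\|\ge\sqrt d-w-o(\sqrt d)$ for all of them. For small $\varepsilon_0$ this gives
$\|X^\top\lambda\|\ge\frac12\sqrt d\,\|\lambda\|_2$. The equality in the last display also gives
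$\|X^\top\lambda\|^2\le\sqrt{nV(\theta)}\,\|\lambda\|_2$, and \eqref{eq:error} follows.

Apply Theorem \ref{thm:energy}(a) to $f$, with $\varepsilon$ much smaller than $\varepsilon_0$. Let $u^t$ be the gradient
iterates for $V$ started at $\hat\theta$. The function $V$ is convex, and on $\Omega$ its gradient is Lipschitz. So for small $\eta$ the
distance from $u^t$ to any point of $\mathcal P$ is nonincreasing, and $V(u^{t+j})\le\dist(u^t,\mathcal P)^2/(2\eta j)$.

The first fact and \eqref{eq:error} give $\|u^t-\hat\theta\|\le2\sqrt{5\delta\varepsilon}$. So for small $\varepsilon$,
\eqref{eq:error} applies to every $u^t$. By the second fact, $V$ is then halved every $\lceil5\delta/\eta\rceil$ steps. After
$O(\log n)$ steps we have $V\le\Delta^2/n$, and all margins are at least $\kappa+\Delta$. For small $\varepsilon$ we also have
$\|u^t\|\ge(\kappa+\Delta)/\kappa$. Therefore $u^t/\|u^t\|$ is a $\kappa$-margin solution.
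\qed

\section{Location of the threshold: Proof of Theorem \ref{thm:location}}

\noindent\textbf{Lower bounds.}
Let $F$ be Lipschitz with $F(z)\ge\kappa-z$, and take $D=F(W_1)$. The Poincar\'e inequality gives
$\E\Var(D\mid\cF_t)\le(1-t)\E F'(W_1)^2$. Hence
\[
1/\dalg(\kappa)\le\max\big\{\E F(W_1)^2,\ \E F'(W_1)^2\big\}.
\]
For $F_0(z)=(\kappa-z)_+$ we have $\E F_0'^2=\Phi(\kappa)$ and $\E F_0^2=\Phi(\kappa)+\kappa\E F_0<\Phi(\kappa)$. Let $u\ge0$
be a smooth bump with $\max u=u(\kappa)=1$, and let $\phi=\Phi'$. The derivative of $\E(F_0'+\varepsilon u')^2$ at $\varepsilon=0$ is
$-2\phi(\kappa)+2\int_{-\infty}^\kappa u\phi'$. This is negative if the bump is narrow. So $\dalg(\kappa)>1/\Phi(\kappa)$.

Next take $F(z)=\kappa-z$ for $z\le\kappa-1/|\kappa|$, and $F(z)=|\kappa|^{-1}e^{-|\kappa|(z-\kappa)-1}$ otherwise. This is a convex $C^1$
function, so $F(z)\ge\kappa-z$. Substitute $z=\kappa+s/|\kappa|$. Dominated convergence gives $\E F^2=O(\Phi(\kappa)/\kappa^2)$ and
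\[
\frac{\E F'^2}{\Phi(\kappa)}\to\int_{-\infty}^{-1}e^s\,ds+\int_{-1}^\infty e^{-s-2}\,ds=\frac2e .
\]

\noindent\textbf{Upper bound.}
Suppose $W_1+D\ge\kappa$ with $D\in\mathcal D_\delta$, and write $D=\mu+\int_0^1v_t\,dW_t$. By \eqref{eq:budget} and
Cauchy--Schwarz, $\mu\le\beta$ and $\int_t^1\|v_s\|\,ds\le\beta(1-t)$. Let $Y=(\kappa-W_1)_+$. Then
$Y=\E Y-\int_0^1P_t\,dW_t$, where $P_t=\mathbb P(W_1<\kappa\mid\cF_t)$. Therefore
\begin{equation}\label{eq:dual}
\E Y^2=\E[Y(\kappa-W_1)]\le\E[YD]\le\beta\,\E Y+\int_0^1\|P_t\|\,\|v_t\|\,dt .
\end{equation}
The number $\|P_t\|^2$ is the probability that two standard Gaussians with correlation $t$ are both below $\kappa$. In that case
their average is below $\kappa$ too. Since $x\mapsto e^{x^2/2}\Phi(-x)$ is decreasing,
\[
\|P_t\|^2\le\Phi\Big(\kappa\sqrt{2/(1+t)}\Big)\le\Phi(\kappa)\,e^{-\kappa^2(1-t)/4}.
\]
This bound increases with $t$. After an integration by parts, the integral in \eqref{eq:dual} is therefore at most
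\[
\beta\sqrt{\Phi(\kappa)}\int_0^1e^{-\kappa^2(1-t)/8}\,dt\le\frac{8\beta\sqrt{\Phi(\kappa)}}{\kappa^2}.
\]
As $\kappa\to-\infty$ we have $\E Y\sim\Phi(\kappa)/|\kappa|$ and $\E Y^2\sim2\Phi(\kappa)/\kappa^2$. So \eqref{eq:dual} gives
$\beta\ge(1/4-o(1))\sqrt{\Phi(\kappa)}$, which is the claim.
\qed

\end{document}
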